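# WHAT MERGED LOSS CURVES CAN IDENTIFY: SHARP LIMITS FOR FUNCTIONAL SCALING LAWS IN KERNEL REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The functional scaling law for model merging computes the loss of a checkpoint average from a signal function and a forgetting kernel. Applications invert it: they fit loss curves, then separate signal from noise or predict another learning rate (LR) schedule. We determine how accurate this inversion can be in the continuous-time model of power-law kernel regression. The spectra are known up to constant factors, and expected losses are observed to a polynomially small relative tolerance $\varepsilon$.

Consider constant, warmup–stable–decay (WSD), and cosine runs with a common budget and peak LR, no warmup, and decay to zero. Even given every merge of these runs, the minimax relative error for the final noise term of the constant run is $\varepsilon^{1/3+o(1)}$. Two loss curves already attain this rate. Next, suppose signal and noise have comparable size. One uniformly merged WSD curve with linear decay fraction $r\le1/2$ then predicts the final merged cosine loss with minimax relative error $\varepsilon^{(2/\pi)\arcsin r+o(1)}$. For a 20% decay the exponent is $0.128$, and recording the unmerged curve as well raises it to at least $0.590$. Both lower bounds use spectra within a factor $1+o(1)$ of exact power laws.

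## 1 INTRODUCTION

Averaging the checkpoints of one run, known as model merging, has become common in language model pretraining. Anonymous (2026) derived a functional scaling law for it, MM-FSL. In power-law kernel regression, this law expresses the expected merged loss through a signal function, a forgetting kernel, and the LR schedule.

Neither function is observed in practice. That paper infers both from loss curves and uses them in two ways. It predicts cosine losses from one merged WSD curve (its Section 6.2), and it splits losses into signal and noise (its Section 6.3). It also cautions that the split is not unique. In its Appendix E.5, relaxing one parameter bound moves the fitting error by 0.73% and a fitted noise term by 17%. One might hope that a better estimator, or more merges, would remove this sensitivity.

**Question.** *If merged losses are known to accuracy $\varepsilon$, how accurately do they determine the signal–noise decomposition and the loss under another schedule?*

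We answer this in the model for which MM-FSL is exact. The best relative errors are powers of $\varepsilon$, with exponents given by

$$\gamma(y)=\tfrac2\pi\arcsin\min\{1,y\}.\tag{1.1}$$

This function governs the extrapolation of completely monotone functions (Brown & Grabovsky, 2024). Our task is to find its argument for each experiment and to show that power-law structure does not improve it. There are three parts.

- **First, decomposition.** Merges and standard decays probe the forgetting kernel over only half of the training time. This gives a sharp cube-root law at the end of training (Theorem 1).
- **Second, cross-schedule prediction.** We construct a change of signal and noise that is invisible to a power-merged curve under constant LR. Only the decay phase can detect it, which limits the exponent to $\gamma(r)$ (Theorem 2).
- **Third, measurement design.** We identify two additional measurements that raise these exponents (Theorem 3).

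| Observed losses (no warmup) | Quantity inferred | Exponent |
|---|---|---|
| Unmerged and power-merged curves, constant LR | Final noise term | $1/3$ |
| Every merge of constant, WSD, and cosine runs | Final noise term | $1/3$ |
| Unmerged curves at constant LRs $\eta$ and $0.9\eta$ | Final noise term | $0.713$ |
| Uniformly merged WSD curve, 20% decay, comparable signal and noise | Final merged cosine loss | $0.128$ |
| The same, plus the unmerged WSD curve | Final merged cosine loss | $\ge0.590$ |

These results do not dispute the reported experiments, since a correctly specified parametric fit can do better. They show that any further accuracy must come from the parametric assumption.

## 2 RELATED WORK

**Fitting laws to loss curves.** Schedule-dependent loss laws were fitted by Tissue et al. (2025) and Luo et al. (2025), and derived for kernel regression by Li et al. (2025). Anonymous (2026) added merging, and formula (3.4) below is a rearrangement of that paper's Theorem 1. Mlodozeniec & Frei (2026) study ambiguity in parametric scaling fits. Wang et al. (2026) study what loss exponents identify about a schedule. We know of no earlier minimax bound for inference from merged losses.

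**Analytic continuation.** Brown & Grabovsky (2024) proved that completely monotone functions agreeing to relative $L^2$ accuracy $\varepsilon$ on $[0,1]$ have worst-case discrepancy $\varepsilon^{\gamma(1/x)+o(1)}$ at $x\ge1$. A related exponent for extrapolating learning curves, proved with a hyperbolic-cosine test function, appears in arXiv:2612.50236. Lemmas 1 and 2 adapt this classical type of argument; see also Trefethen (2020).

Those results continue one observed function to a later time. Our targets lie inside the observed time range, and the data mix two unknown functions. Both functions must also come from one discrete spectrum, whose eigenvalues fix the noise weights. The invisible perturbations, their realization by such spectra, and the matching inversions are the new ingredients.

## 3 PRELIMINARIES

**Setting.** Fix $q>1$ and $s>0$, and put $s_c=1-1/q$. A problem has loss $L_\infty+\frac12\sum_j\lambda_j(\theta_j-\theta_j^*)^2$. With $a_j=\lambda_j|\theta_j^*|^2$, let $\mathcal P$ be the class of problems satisfying

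$$L_\infty\in\mathbb R,\qquad \tfrac12\le j^q\lambda_j\le2,\qquad \tfrac12\le j^{1+sq}a_j\le2.\tag{3.1}$$

Let $t$ be intrinsic time, the accumulated LR, and let $\varphi(t)$ be the LR. Training follows the model of Anonymous (2026), with independent Brownian motions $W_j$:

$$\mathrm d\vartheta_j=-\lambda_j(\vartheta_j-\theta_j^*)\,\mathrm dt+\sqrt{\lambda_j\varphi(t)}\,\mathrm dW_j,\qquad\vartheta_j(0)=0.\tag{3.2}$$

**Schedules.** For $N$ steps and peak LR $\eta$, set $T=\eta N$ and measure time by $x=t/T$. A run of length $X\le1$ has schedule $h(x)=\varphi(Tx)/\eta\in[0,1]$ and deficit $\psi=1-h$.

We call a run *standard* if $h=1$ on $[0,X-\frac12)$. This includes the constant run, which has $X=1$. It also includes every run that stays at the peak and then decays with mean LR at most $\eta/2$. Linear and cosine decays to zero qualify, whatever fraction of the steps they occupy.

**Merged losses.** With $z_j=2T\lambda_j$, define

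$$S(x)=\frac12\sum_ja_je^{-z_jx},\qquad g(x)=\frac\eta4\sum_j\lambda_je^{-z_jx}.\tag{3.3}$$

Here $S$ is the signal function and $-g'$ is the rescaled forgetting kernel. A merge averages the trajectory against a probability measure $\mu$ on $[0,X]$. Solving (3.2) and applying Itô's isometry shows that its expected loss is $\iint B_h\,\mathrm d\mu\,\mathrm d\mu$. With $\bar u=(u+v)/2$,

$$\begin{aligned}B_h(u,v)&=L_\infty+S(\bar u)-\int_0^{u\wedge v}g'(\bar u-y)h(y)\,\mathrm dy\\&=L_\infty+(S-g)(\bar u)+g\Big(\frac{|u-v|}2\Big)+\int_0^{u\wedge v}g'(\bar u-y)\psi(y)\,\mathrm dy.\end{aligned}\tag{3.4}$$

Both $S$ and $g$ are entire. For $\operatorname{Re}\zeta\ge0$, (3.1) gives

$$|S(\zeta)|\lesssim(1+T\operatorname{Re}\zeta)^{-s},\qquad|g(\zeta)|\lesssim\eta(1+T\operatorname{Re}\zeta)^{-s_c}.\tag{3.5}$$

**Curves and components.** Fix an integer $\kappa\ge1$. Let $U,V$ be independent with density $\kappa u^{\kappa-1}$ on $[0,1]$, and put $\bar U=(U+V)/2$. The *raw curve* of a run records the loss of $\mu=\delta_x$ for all $x\le X$. Its *$\kappa$-curve* takes $\mu$ to be the law of $xU$. This is power merging, or dynamic EMA, and $\kappa=1$ is uniform merging.

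For the constant run, the last-iterate noise, merged noise, and signal cost of merging are

$$\mathcal N(x)=g(0)-g(x),\quad\mathcal N_\kappa(x)=\mathbb E\big[g(\tfrac x2|U-V|)-g(x\bar U)\big],\quad\mathcal C_\kappa(x)=\mathbb ES(x\bar U)-S(x).$$

**Minimax error.** Throughout, $T\to\infty$ and $T^{-O(1)}\le\eta\lesssim1$. For a fixed $\alpha>0$, set

$$\varepsilon=T^{-\alpha},\qquad M=\min\{T^{-s},\eta T^{-s_c}\}.$$

Thus $M$ is the smaller of the signal and noise scales of the modes being learned at time $T$. We call $\eta$ *balanced* if $\eta T^{-s_c}\asymp T^{-s}$. This is the rate-optimal tuning for $s\ge s_c$ (Anonymous, 2026, Appendix B.5).

An estimator knows $s,q,\eta,T$. It receives a specified collection of expected merged losses, each with an arbitrary error of size at most $\varepsilon M$. For a scalar target, $\mathfrak R$ is the smallest achievable worst-case error over $\mathcal P$.

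Write $\Delta$ for the difference between two problems. As usual in optimal recovery (Micchelli & Rivlin, 1977),

$$\mathfrak R=\tfrac12\sup\big\{|\Delta\,\text{target}|:\ |\Delta\,\text{loss}|\le2\varepsilon M\text{ for every observed merge}\big\}.\tag{3.6}$$

Indeed, any such pair can produce identical data, and the midpoint of the consistent target values attains the bound. We write $f\lessapprox f'$ for $f\le T^{o(1)}f'$, uniformly over the problems considered.

## 4 A CUBE-ROOT LAW FOR SIGNAL AND NOISE

The next theorem gives one exponent for every data set between two curves and all merges of all standard runs. Its proof is in Appendix B.

**Theorem 1 (Decomposition).** *In the setting of Section 3, let the data consist of the raw curve and $\kappa$-curve of the constant run, together with any collection of merges of standard runs. For fixed $x\in(\frac12,1]$, each of the targets $\mathcal N(x)$, $\mathcal N_\kappa(x)$, and $\mathcal C_\kappa(x)$ has*

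$$\mathfrak R=M\varepsilon^{\gamma(1/(2x))+o(1)}.\tag{4.1}$$

*In particular, $\mathfrak R=M\varepsilon^{1/3+o(1)}$ at $x=1$. For fixed $x\in(0,\frac12]$, each target has $\mathfrak R\lessapprox M\varepsilon$.*

### 4.1 Why Merging Sees Half of the Kernel

**What two checkpoints measure.** Under constant LR, (3.4) becomes

$$B_1(u,v)=L^{\rm raw}(\bar u)-\mathcal N(|u-v|/2),\tag{4.2}$$

where $L^{\rm raw}$ is the raw curve. The left side equals twice the loss of the midpoint merge minus the mean loss of its endpoints. Two checkpoints a distance $2x$ apart therefore measure $\mathcal N(x)$. Since the run has length one, this stops at $x=\frac12$.

**What a decay adds.** A decay of intrinsic length $d$ enters (3.4) only through $g'$ on $[0,d]$. Even a full cosine schedule has $d=\frac12$. Adding the same function to $S$ and $g$ is thus almost invisible if that function and its derivative are small on $[0,\frac12]$. Such a function can still reach size $\varepsilon^{1/3}$ at $x=1$.

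**The obstruction is local.** Every lower bound here compares the exact power law $\lambda_j=j^{-q}$, $a_j=j^{-1-sq}$ with a second problem. The two have the same floor, and their coefficients agree up to a uniform factor $1+o(1)$. Knowing the floor, exponents, and leading constants does not remove the obstruction.

### 4.2 Warmup and Random Errors

The lower bound changes continuously under a shared warmup or a longer decay.

**Proposition 1 (Warmup and longer decays).** *Fix $\rho\in[\frac12,1)$, $x\in(\rho,1]$, and $w\ge0$. Let $h_0$ be a fixed nondecreasing schedule, positive on $(0,1]$ and equal to one from time $w$ onward. Suppose the data are merges of runs with $h=h_0$ on $[0,X-\rho)$. Then the last-iterate noise at time $x$ under $h_0$ has*

$$\mathfrak R\ge M\varepsilon^{\gamma((\rho+w)/(x+w))+o(1)}.$$

The decomposition experiment of Anonymous (2026) warms up for 2% of its steps. A linear warmup of this length has $w=0.01$, and the constant run ends at $x=0.99$. With $\rho=\frac12$, the exponent is at most $0.341$.

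The obstruction also survives random errors and, at moderate accuracy, the use of individual runs.

**Proposition 2 (Random data).** *Take the data and target of Theorem 1 with $x>\frac12$, or of Theorem 2 below, and let $\gamma_*$ be the exponent in its lower bound. For every $\sigma>0$, there are two problems whose targets differ by $M\varepsilon^{\gamma_*}T^{-\sigma+o(1)}$ and which satisfy the following.*

*(a) Suppose each of at most $\varepsilon^{-2}$ adaptive queries returns one of the expected losses plus independent Gaussian noise of standard deviation $M$. Then the two transcript laws have total variation distance $o(1)$.*

*(b) Suppose $\eta$ is balanced and $\alpha<1/(2q)$. Fix any $T^{O(1)}$ of the observed merges. The runs can be coupled so that, with probability $1-o(1)$, all their realized losses agree within $\varepsilon M$.*

Thus polynomially many noisy evaluations, say $n$, determine the final decomposition no faster than $n^{-1/6-o(1)}$.

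## 5 IMPLICATIONS FOR CALIBRATING SCALING LAWS

### 5.1 Predicting Cosine from One WSD Curve

Consider WSD without warmup, decaying linearly to zero over the last fraction $r$ of its steps. Its stable phase has length $1-r$, and its decay has intrinsic length $r/2$. The cosine run with the same budget and peak has length $\frac12$.

**Theorem 2 (Cross-schedule prediction).** *In the setting of Section 3, fix $r\in(0,1)$. Let the data be the $\kappa$-curve of the WSD run, and let the target be the final value of the $\kappa$-curve of the cosine run. Then*

$$\mathfrak R\ge M\varepsilon^{\gamma(r)+o(1)}.\tag{5.1}$$

*If $\kappa=1$, $r\le\frac12$, and $\eta$ is balanced, then $\mathfrak R=M\varepsilon^{\gamma(r)+o(1)}$.*

Anonymous (2026) calibrates with $r=0.2$, separately for $\kappa=1$ and $\kappa=2$. In our idealization of this protocol, no estimator has an exponent above $\gamma(0.2)\approx0.128$. At that exponent, halving the error takes a tolerance about 220 times smaller.

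**An invisible direction.** For uniform merging, the mechanism is explicit. For any smooth $F$, the change

$$\Delta S(x)=2F(x)-2F(x/2),\qquad\Delta g(x)=2F(x)-F(x/2)\tag{5.2}$$

leaves the entire constant-LR merged curve unchanged. The WSD decay tests $F$ only on $[0,r/2]$, while the cosine loss depends on it up to $\frac12$. The ratio of these lengths is $r$. Appendix C treats every integer $\kappa$.

### 5.2 Which Measurements Help?

**Theorem 3 (Two additional measurements).** *In the setting of Section 3, the following hold.*

*(a) In Theorem 2, take $\kappa=1$ and $r\le\frac12$, and add the raw WSD curve to the data. Then $\mathfrak R\lessapprox M\varepsilon^{\gamma(1-r)}$.*

*(b) Fix $\rho\in[\frac12,1)$. Let the data be the raw curves of two $N$-step runs with constant LRs $\eta$ and $\rho\eta$. Then the target $\mathcal N(1)$ has $\mathfrak R=M\varepsilon^{\gamma(\rho)+o(1)}$.*

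Part (a) needs no further training. By part (b), one run at a 10% smaller LR gives a better exponent for the final noise term than all merges of all standard runs together.

## 6 CONCLUSION

MM-FSL is exact as a forward map, but its inverse loses a power of the accuracy. The sharp exponent is $1/3$ for the final decomposition from standard runs. It is $\gamma(r)$ for prediction from one uniformly merged WSD curve with $r\le\frac12$ and balanced LR.

For $\kappa\ge2$, $r>\frac12$, or unbalanced LR, Theorem 2 gives only a lower bound. For warmup we prove only Proposition 1. All results concern the continuous-time model and estimators that use loss values. They do not restrict methods that measure gradients or Hessians.

## A ANALYTIC TOOLS

Put $R=U\vee V$ and $Z=(U\wedge V)/R$. These variables are independent, with densities $2\kappa y^{2\kappa-1}$ and $\kappa y^{\kappa-1}$ on $[0,1]$. They satisfy $U+V=R(1+Z)$ and $|U-V|=R(1-Z)$. Define

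$$\Theta=x\frac{\mathrm d}{\mathrm dx},\qquad\mathcal Df=\frac{(x^\kappa f)^{(\kappa)}}{\kappa!}=\prod_{l=1}^\kappa\Big(1+\frac\Theta l\Big)f.$$

Taylor's formula with integral remainder, applied to $x^\kappa f$, gives

$$\mathbb E\,(\mathcal Df)(x(1-Z))=f(x).\tag{A.1}$$

### A.1 Propagation of Smallness

**Lemma 1.** *Fix $\rho>0$ and let $0<E\le\Lambda\le T^{O(1)}E$. Let $f$ be analytic on $\operatorname{Re}\zeta>0$, with $|f(\zeta)|\le C_\delta\Lambda(1+|\zeta|)^3$ on $\operatorname{Re}\zeta\ge\delta$ for every $\delta>0$. Suppose $|f|\lessapprox E$ locally uniformly on $(0,\rho)$. Then, for every $m\ge0$ and locally uniformly in $x>0$,*

$$|f^{(m)}(x)|\lessapprox\Lambda(E/\Lambda)^{\gamma(\rho/x)}.$$

*Proof.* We use the two-constants theorem (Ransford, 1995). If an analytic function is bounded by $\Lambda'$ on a domain and by $E'$ on a boundary set of harmonic measure $\omega$, then it is bounded by $E'^{\,\omega}\Lambda'^{\,1-\omega}$.

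In the right half-plane slit along $(0,\ell]$, the slit has harmonic measure

$$\omega_\ell(\zeta)=\tfrac2\pi\operatorname{Re}\arcsin(\ell/\zeta).$$

Indeed, this function is bounded and harmonic, with boundary values one on the slit and zero on the imaginary axis away from the origin. Extended by one to the slit, it is jointly continuous in $(\ell,\zeta)$, and $\omega_\ell(x)=\gamma(\ell/x)$.

Apply the theorem to $f(\zeta+\delta)/(1+\zeta)^3$ with $\ell=\rho-2\delta$. Then use Cauchy's estimate on a disc of radius $\delta$ about $x$. This proves the claim with an exponent that tends to $\gamma(\rho/x)$, locally uniformly, as $\delta\downarrow0$. Since $\Lambda/E\le T^{O(1)}$, the loss is an arbitrarily small power of $T$. □

### A.2 A Hidden Perturbation

Set $k=\frac2\pi\log(1/\varepsilon)$, so that $k\asymp\log T$. We interpret $\gamma(\rho/0)$ as one.

**Lemma 2.** *For each fixed $\rho>0$, there is a function $F=F_\rho$, depending on $T$, with these properties.*

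*(a) $F(x)=\int b(z)e^{-zx}\,\mathrm dz$, where $b$ is real and smooth, vanishes for $z\le1$, and satisfies $|b^{(m)}(z)|\le C_me^{-z/k}$.*

*(b) For each $m\ge0$, $|F^{(m)}(x)|\lessapprox\varepsilon^{\gamma(\rho/x)}$ uniformly on bounded subsets of $[0,\infty)$.*

*(c) Let $\nu$ be a fixed finite positive measure on $[0,\infty)$ whose support has maximum $x>\rho$. Both $\int F\,\mathrm d\nu$ and $\int(\mathcal DF)'\,\mathrm d\nu$ are of the form $\varepsilon^{\gamma(\rho/x)+o(1)}$. If $\nu(\{x\})=0$, then also $\int F\,\mathrm d\nu=o(F(x))$.*

*Proof.* **Step 1: Construction.** Cosine maps the strip $|\operatorname{Re}\xi|<\pi/2$ onto the right half-plane, with fibers $\{\pm\xi\}$. Since $\cosh(k\xi)$ is even,

$$H(\zeta)=\cosh\big(k\arccos(\rho/\zeta)\big)$$

is analytic on the right half-plane. It satisfies $|H|\le e^{k\pi/2}=1/\varepsilon$ there. Also, $|H|\le1$ on $(0,\rho]$, and $H$ increases on $[\rho,\infty)$.

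Let $\Psi$ be the Laplace transform of a fixed smooth probability density supported in $[1,2]$, and put

$$F(\zeta)=\varepsilon\,\Psi(\zeta)H(\zeta+2/k).$$

**Step 2: Spectral density.** Integrating by parts in $\Psi$ gives $|F(\zeta)|\le C_m(1+|\zeta|)^{-m}e^{-\operatorname{Re}\zeta}$ on $\operatorname{Re}\zeta\ge-1/k$. Hence the inverse Laplace transform

$$b(z)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=c}F(\zeta)e^{z\zeta}\,\mathrm d\zeta$$

is real, smooth, and independent of $c\ge-1/k$. Letting $c\to\infty$ shows that it vanishes for $z<1$. Taking $c=-1/k$ bounds its derivatives. This proves (a).

**Step 3: Size.** We have $|F|\le1$ on the right half-plane and $|F|\le\varepsilon$ on $[0,\rho-2/k]$. Lemma 1 gives (b) away from zero. On $[0,\rho/2]$,

$$H(x+2/k)=\cos\Big(k\operatorname{arccosh}\frac{\rho}{x+2/k}\Big),$$

and its $m$th derivative is $O(k^{2m})$. This completes (b).

**Step 4: No cancellation.** Put $\xi(y)=\arccos(\rho/y)$, so that $\xi'>0$ for $y>\rho$. On compact subsets of $(\rho,\infty)$, direct differentiation gives

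$$F(y)\asymp\varepsilon^{\gamma(\rho/y)},\qquad F^{(m)}(y)=(1+o(1))(k\xi'(y))^mF(y).$$

The leading term of $(\mathcal DF)'$ is $y^\kappa F^{(\kappa+1)}/\kappa!$. Both integrands in (c) are therefore positive on such sets, with size $\varepsilon^{\gamma(\rho/y)+o(1)}$.

Fix $\rho<y_1<y_2<x$. By (b), the contribution of $[0,y_1]$ has absolute value $\lessapprox\varepsilon^{\gamma(\rho/y_1)}$. The remaining integrand is positive, and $[y_2,x]$ contributes at least $\varepsilon^{\gamma(\rho/y_2)+o(1)}$, which is polynomially larger. Letting $y_2\uparrow x$ gives the lower bound in (c), and (b) gives the upper bound.

Finally, $|F(y)|/F(x)\le1/\Psi(x)$ for $y\le x$, and this ratio tends to zero for $y<x$. Dominated convergence proves the last claim. □

### A.3 Realization by Power-Law Spectra

The noise weights in (3.3) cannot be chosen freely. We change $g$ by moving eigenvalues, then adjust the target to obtain the desired $S$.

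Call $f$ *admissible* if $f(x)=\int b(z)e^{-zx}\,\mathrm dz$, where $b$ is real and smooth, vanishes for $z\le\frac12$, and satisfies

$$|b^{(m)}(z)|\le C_m(1+z)^{C_m}e^{-z/k}\quad\text{for every }m.$$

Applying $\Theta$, dilating $x$ by $c$, and shifting $x$ by $w$ replace $b$ with $-(zb)'$, $c^{-1}b(z/c)$, and $e^{-wz}b$, respectively. Hence averages of $F$ or $\mathcal DF$ over dilations in $[\frac12,1]$, or over bounded nonnegative shifts, are admissible.

**Lemma 3.** *Let $P_0$ have $\lambda_j=j^{-q}$ and $a_j=j^{-1-sq}$. Let $f_S,f_g$ be admissible, fix $\sigma>0$, and put $\beta=MT^{-\sigma}$. For large $T$, there is $P_1\in\mathcal P$ with the same floor as $P_0$, and coefficients within a uniform factor $1+o(1)$ of those of $P_0$, such that*

$$\Delta S=\beta f_S,\qquad\Delta g=\beta f_g,\qquad\Delta g'=\beta f_g'$$

*uniformly on $[0,1]$, up to errors smaller than every power of $1/T$.*

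*Proof.* **Step 1: Truncation.** Let $z_*=\log^3T$. Cut off both densities smoothly between $z_*/2$ and $z_*$, and call the results $b_S,b_g$. This changes the transforms and their first derivatives by $O(e^{-c\log^2T})$. The truncated densities and each of their derivatives are $\lessapprox1$.

**Step 2: The spectrum.** Put $J=(2T)^{1/q}$ and define

$$Y_0(z)=z^{-1/q},\qquad Y(z)=Y_0(z)+\frac{8T\beta}{\eta J}\int_z^\infty\frac{b_g(y)}y\,\mathrm dy,$$

$$\varrho_0(z)=\frac{(2T)^{-s}}{2q}z^{s-1},\qquad\varrho(z)=\varrho_0(z)+\beta b_S(z).$$

The definition of $M$ gives $8T\beta/(\eta J)\le8T^{-\sigma}$ and $\beta\le T^{-s-\sigma}$. Hence $Y/Y_0$, $Y'/Y_0'$, and $\varrho/\varrho_0$ tend to one uniformly. In particular, $Y$ is a decreasing diffeomorphism of $(0,\infty)$. Set

$$z_j=Y^{-1}(j/J),\qquad\lambda_j=\frac{z_j}{2T},\qquad a_j=\frac{2\varrho(z_j)}{J|Y'(z_j)|}.$$

With $(Y_0,\varrho_0)$ in place of $(Y,\varrho)$, these formulas give exactly $P_0$. The claimed closeness follows. Modes with $z_j\ge z_*$ are unchanged.

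**Step 3: Sums and integrals.** Each of $\Delta S(x)$, $\Delta g(x)$, and $\Delta g'(x)$ has the form $\sum_j\Phi(j/J)$, where $\Phi$ is smooth and vanishes for $y\le z_*^{-1/q}$. We claim that $\|\Phi^{(m)}\|_{L^1}\lessapprox1$ for every $m$, uniformly in $x\in[0,1]$.

On bounded intervals this follows from the chain rule, because $1/|Y'|$ and all derivatives of $Y$ and $\varrho$ are $\lessapprox1$ on the relevant range. For $y$ above a fixed constant, $Y^{-1}(y)=(y-y_0)^{-q}$ with $y_0=o(1)$. There, each problem's summand is a bounded multiple of

$$(y-y_0)^{-p}e^{-x(y-y_0)^{-q}},\qquad p\in\{q,\,2q,\,1+sq\},$$

with $y_0=0$ for $P_0$. Since $p>1$, this function and all its derivatives are integrable. The claim follows.

Poisson summation now gives, for every $m\ge2$,

$$\Big|\sum_j\Phi(j/J)-J\int\Phi\Big|\le C_mJ^{1-m}\|\Phi^{(m)}\|_{L^1}\lessapprox T^{(1-m)/q}.$$

Both $Y$ and $Y_0$ map $(0,z_*)$ onto $(z_*^{-1/q},\infty)$. After changing variables, the integrals for $\Delta S$ and $\Delta g$ are

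$$\int(\varrho-\varrho_0)e^{-zx}\,\mathrm dz=\beta\int b_Se^{-zx}\,\mathrm dz,\qquad\frac{\eta J}{8T}\int(|Y'|-|Y_0'|)\,ze^{-zx}\,\mathrm dz=\beta\int b_ge^{-zx}\,\mathrm dz.$$

The integral for $\Delta g'$ has one more factor $-z$. □

The errors in Lemma 3 enter (3.4) with bounded coefficients and are negligible relative to $\beta\varepsilon$. We omit them below.

## B THE SIGNAL–NOISE DECOMPOSITION

### B.1 Lower Bound in Theorem 1

Apply Lemma 3 with $f_S=f_g=F=F_{1/2}$. For every standard run, (3.4) gives

$$\Delta B_h(u,v)=\beta F(|u-v|/2)+\beta\int_0^{u\wedge v}F'(\bar u-y)\psi(y)\,\mathrm dy.$$

Since $\psi(y)=0$ for $y<X-\frac12$, all contributing arguments lie in $[0,\frac12]$. Lemma 2(b) gives $|\Delta B_h|\lessapprox\beta\varepsilon$, uniformly over standard runs. Every merged loss therefore changes by $o(\varepsilon M)$.

The three targets change by $\beta$ times

$$F(0)-F(x),\qquad\mathbb EF(\tfrac x2|U-V|)-\mathbb EF(x\bar U),\qquad\mathbb EF(x\bar U)-F(x).$$

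For $x>\frac12$, Lemma 2(b,c) shows that the second term dominates each expression and has size $\varepsilon^{\gamma(1/(2x))+o(1)}$. Apply (3.6) and let $\sigma\downarrow0$. □

### B.2 Upper Bound in Theorem 1

For two problems in $\mathcal P$, put $n=\Delta\mathcal N$. We work on a general horizon $X\le1$ for later use. Suppose their constant-LR raw curves and $\kappa$-curves differ by at most $2\varepsilon M$ on $[0,X]$.

**Step 1: Recovering the first half.** Define $p(x)=\mathbb E\,n(x|U-V|)$. Averaging (4.2) gives

$$|p|\le4\varepsilon M\quad\text{on }[0,X/2].\tag{B.1}$$

Both $n$ and $p$ are entire and are $O(1)$ on the right half-plane. For each integer $i\ge0$,

$$\mathbb E|U-V|^i=\mathbb ER^i\;\mathbb E(1-Z)^i=\Big[\Big(1+\frac i{2\kappa}\Big)\prod_{l=1}^\kappa\Big(1+\frac il\Big)\Big]^{-1}.$$

Comparing Taylor coefficients yields

$$n=\big(1+\Theta/(2\kappa)\big)\mathcal Dp.\tag{B.2}$$

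Apply Lemma 1 to $p$ with $\Lambda=1$ and $E=\varepsilon M$. Every derivative of $p$, and hence $n$, is $\lessapprox\varepsilon M$ locally uniformly on $(0,X/2]$.

**Step 2: Continuation.** Suppose $|\Delta L^{\rm raw}|\le2\varepsilon M$ on $[0,X]$, and $|n|\lessapprox\varepsilon M$ locally uniformly on $(0,\rho)$ for some $\rho\le X$. We claim that

$$|n(x)|\lessapprox M\varepsilon^{\gamma(\rho/x)}\quad\text{locally uniformly on }(0,X].\tag{B.3}$$

If $M=\eta T^{-s_c}$, write $n(\zeta)=n(\rho/2)+\Delta g(\rho/2)-\Delta g(\zeta)$. By (3.5), this is at most $C_\delta M$ in modulus on $\operatorname{Re}\zeta\ge\delta$. Lemma 1 with $\Lambda=M$ proves the claim.

If $M=T^{-s}$, apply the same argument to $-\Delta L_\infty-\Delta S$. This function equals $n-\Delta L^{\rm raw}$, so it is within $2\varepsilon M$ of $n$ on $[0,X]$.

**Step 3: The three targets.** Take $X=1$ and $\rho=\frac12$. Then (B.3) bounds $\Delta\mathcal N(x)$. The other targets satisfy

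$$\Delta\mathcal N_\kappa(x)=\mathbb En(x\bar U)-p(x/2),\qquad\Delta\mathcal C_\kappa(x)=n(x)-\mathbb En(x\bar U)+O(\varepsilon M).$$

It remains to bound $\mathbb En(x\bar U)$. Split the density of $\bar U$ with a smooth cutoff equal to one on $[0,\frac14]$ and zero beyond $\frac12$. The part away from zero is controlled by (B.3).

On $[0,\frac12]$, the density is a constant times $y^{2\kappa-1}$. For the part near zero, substitute (B.2) and integrate by parts, using the adjoint $-1-\Theta$ of $\Theta$. Boundary terms vanish at zero because they carry a factor $y$, and at $\frac12$ because of the cutoff. The result is the integral of $p(xy)$ against a fixed bounded function on $[0,\frac12]$. It is $O(\varepsilon M)$ by (B.1). Equation (3.6) completes the proof. □

### B.3 Proof of Proposition 1

Up to a null set, $h_0(y)=\Pr(W\le y)$ for a random variable $W\in[0,w]$ whose support contains zero. Take $F=F_{\rho+w}$ and apply Lemma 3 with

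$$f_g(y)=F(y+w),\qquad f_S(y)=\mathbb EF(y+w-W).$$

Conditioning on $W$ in the first line of (3.4) gives

$$\Delta B_{h_0}(u,v)=\beta\,\mathbb EF\big(w+\bar u-\max\{W,u\wedge v\}\big).$$

The argument lies in $[0,w+\frac12]$. Replacing $h_0$ by $h$ adds an integral of $\beta F'$, with bounded weight, over arguments in $[w,w+\rho]$. All observed differences are therefore $\lessapprox\beta\varepsilon$.

The noise term changes by $\Delta B_{h_0}(x,x)-\beta f_S(x)$. By Lemma 2(c), $f_S(x)=\varepsilon^{\gamma((\rho+w)/(x+w))+o(1)}$. Apply (3.6) and let $\sigma\downarrow0$. □

### B.4 Proof of Proposition 2

Use the pair from Appendix B.1 or C.1. Its observed expected losses differ by at most $\varepsilon MT^{-\sigma+o(1)}$.

For (a), the chain rule bounds the Kullback–Leibler divergence of the transcripts by $T^{-2\sigma+o(1)}$. Pinsker's inequality gives the claim.

For (b), drive both problems with the same Brownian motions. Modes with $z_j\ge z_*$ then contribute identically. For a fixed merge $\bar\vartheta$ in either problem, the variables $\sqrt{\lambda_j}(\bar\vartheta_j-\theta_j^*)$ are independent Gaussians with second moments at most $a_j+\eta\lambda_j/2$. The loss from the remaining modes therefore has variance

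$$\lesssim\sum_{j>Jz_*^{-1/q}}(a_j+\eta\lambda_j)^2\lessapprox M^2T^{-1/q}.$$

For $m\ge2$, a Gaussian polynomial of degree at most two has $L^m$ norm at most $m-1$ times its $L^2$ norm (Janson, 1997, Chapter 5). Since $\alpha<1/(2q)$, a deviation above $\varepsilon M/4$ has probability smaller than every power of $1/T$. A union bound finishes the proof. □

## C CROSS-SCHEDULE PREDICTION

Write $x_1=1-r$ and $d=r/2$. The WSD deficit vanishes before $x_1$. Afterwards it is

$$\psi(x_1+v)=\psi_0(v)=1-\sqrt{1-v/d},\qquad0\le v\le d.$$

The cosine deficit $\psi_{\cos}$ is continuous, increasing, and positive on $(0,\frac12]$.

### C.1 Lower Bound in Theorem 2

**Step 1: Exact cancellation under constant LR.** Let $F=F_d$ and $f=\mathcal DF$, and let $Z'$ be an independent copy of $Z$. Apply Lemma 3 with

$$f_g(x)=\mathbb Ef\big(\tfrac x2(1+Z')\big),\qquad f_S(x)=f_g(x)-F(x/2).$$

For $\kappa=1$ this is (5.2). By (A.1), $(f_S-f_g)(x)=-\mathbb Ef(\frac x2(1-Z'))$. By (3.4), the constant-LR $\kappa$-curve changes at time $x$ by

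$$\beta\,\mathbb E\Big[f\big(\tfrac{xR}4(1-Z)(1+Z')\big)-f\big(\tfrac{xR}4(1+Z)(1-Z')\big)\Big].$$

This is zero, because $Z$ and $Z'$ are exchangeable. For any schedule, only the deficit integral in (3.4) remains.

**Step 2: The two schedules.** We have $f_g'(x)=\mathbb E[\frac{1+Z'}2f'(\frac x2(1+Z'))]$. For WSD, the deficit integral involves $f'$ only on $[0,d]$. By Lemma 2(b), the observed curve changes by $\lessapprox\beta\varepsilon$.

For cosine, the final loss changes by

$$\beta\,\mathbb E\int_0^{(U\wedge V)/2}\frac{1+Z'}2\,f'\Big(\frac{1+Z'}2\Big(\frac{\bar U}2-y\Big)\Big)\psi_{\cos}(y)\,\mathrm dy.$$

This equals $\beta\int(\mathcal DF)'\,\mathrm d\nu$ for a fixed finite positive measure $\nu$ whose support has maximum $\frac12$. By Lemma 2(c), it is $\beta\varepsilon^{\gamma(2d)+o(1)}$. Since $2d=r$, letting $\sigma\downarrow0$ in (3.6) proves (5.1). □

### C.2 Upper Bound in Theorem 2

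Assume $\kappa=1$, $r\le\frac12$, and balanced $\eta$. Take two problems whose WSD curves differ by at most $2\varepsilon M$. Write $If(x)=\int_0^xf$.

**Step 1: A convolution equation.** Let $L_h(x)$ denote the uniformly merged loss, and define

$$c(x)=x^2\Delta L_1(x),\qquad Q(x)=-\int_0^x\!\!\int_0^x\Delta g'(\bar u)\,\mathrm du\,\mathrm dv.$$

Integrating (3.4) gives

$$x^2\Delta L_h(x)=c(x)-\int_0^xQ(x-y)\psi(y)\,\mathrm dy.\tag{C.1}$$

The functions $Q$ and $c$ are entire, with

$$Q(\zeta)=\frac\eta{2T}\,\Delta\sum_j(1-e^{-z_j\zeta/2})^2,\qquad c(\zeta)=\zeta^2\Delta L_\infty+\Delta\sum_j\frac{2a_j}{z_j^2}(1-e^{-z_j\zeta/2})^2+IQ(\zeta).$$

On $\operatorname{Re}\zeta\ge0$, the bound $|1-e^{-z\zeta/2}|\le\min\{2,z|\zeta|\}$ gives $|Q(\zeta)|\lesssim M|\zeta|^{1/q}$. Termwise differentiation gives $|c'''|\le C_\delta M$ on $\operatorname{Re}\zeta\ge\delta$.

**Step 2: The stable phase.** By (C.1), $|c|\le2\varepsilon M$ on $[0,x_1]$. The quadratic Taylor polynomial of $c$ at $x_1/2$ is thus $O(M)$ on $[x_1/2,x_1]$, so its coefficients are $O(M)$. Consequently $|c(\zeta)|\le C_\delta M(1+|\zeta|)^3$ on $\operatorname{Re}\zeta\ge\delta$. Lemma 1 yields

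$$|c^{(m)}(x)|\lessapprox M\varepsilon^{\gamma(x_1/x)}\quad\text{locally uniformly in }x>0.\tag{C.2}$$

**Step 3: The decay phase.** Fix $0<d'<d$. The function $\psi_0$ is smooth on $[0,d']$, with $\psi_0(0)=0$ and $\psi_0'(0)=1/(2d)$. The Volterra equation

$$2d\,\psi_0''+\frac{\chi}{2d}+\chi*\psi_0''=0$$

has a continuous solution $\chi$ on $[0,d']$, given by its Neumann series. Let $\Pi=2d\,\delta_0+\chi(y)\,\mathrm dy$ on this interval. Then $(\Pi*\psi_0)(v)=v$ there, since both sides have value zero and slope one at the origin, and zero second derivative.

By (C.1), $(\psi_0*Q)(v)=c(x_1+v)+O(\varepsilon M)$. Convolving with $\Pi$ gives

$$I^2Q(v)=\int_{[0,v]}c(x_1+v-y)\,\Pi(\mathrm dy)+O(\varepsilon M),\qquad0\le v\le d'.$$

Bounding the right side by (C.2) and then continuing $Q$ would lose accuracy twice. We instead subtract the analytic function

$$\tilde c(\zeta)=\int_{[0,d']}c(x_1+\zeta-y)\,\Pi(\mathrm dy).$$

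For $v\in[0,d']$, the added range $y>v$ evaluates $c$ only on $[0,x_1]$, where it is $O(\varepsilon M)$. Thus $I^2Q-\tilde c=O(\varepsilon M)$ on $[0,d']$. Since $x_1-d'\ge\frac14$, this difference is $O(M(1+|\zeta|)^3)$ on the right half-plane. Lemma 1 and (C.2) now give

$$|(I^2Q-\tilde c)^{(m)}(v)|\lessapprox M\varepsilon^{\gamma(d'/v)},\qquad|\tilde c^{(m)}(v)|\lessapprox M\varepsilon^{\gamma(x_1/(x_1+v))}.\tag{C.3}$$

The first bound is locally uniform in $v>0$. The second is uniform on $[0,\frac12]$.

**Step 4: The cosine loss.** Choose $\delta\in(0,d']$ with $\gamma(x_1/(x_1+\delta))\ge\frac23$. On $[0,\delta]$ we have $|I^2Q|\lessapprox M\varepsilon^{2/3}$ and $|Q|\lesssim M$. Landau's inequality on this interval,

$$\|f'\|_\infty\le C_\delta\Big(\|f\|_\infty+\sqrt{\|f\|_\infty\|f''\|_\infty}\Big),$$

gives $|IQ|\lessapprox M\varepsilon^{1/3}$ there.

On $[\delta,\frac12]$, use (C.3) with $m=1$. Because $r\le\frac12$, we have $x_1/(x_1+v)\ge\frac12\ge2d'$. Combining the two ranges,

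$$\sup_{[0,1/2]}|IQ|\lessapprox M\varepsilon^{\gamma(2d')}.$$

Finally, $|c(\frac12)|\le2\varepsilon M$ because $x_1\ge\frac12$. One integration by parts in (C.1), using monotonicity of $\psi_{\cos}$, gives

$$|\Delta L_{\cos}(\tfrac12)|\lesssim\varepsilon M+\sup_{[0,1/2]}|IQ|.\tag{C.4}$$

Let $d'\uparrow d$ and apply (3.6). □

### C.3 Proof of Theorem 3

**Part (a).** The stable phase supplies both constant-LR curves on $[0,x_1]$. Apply Steps 1 and 2 of Appendix B.2 with $X=x_1$ and $\rho=x_1/2$.

For $\kappa=1$ we have $I^2n(x)=x^2p(x)/2$. Hence $I^2n=O(\varepsilon M)$ on $[0,x_1/2]$, and its derivative at $x_1/4$ is $\lessapprox\varepsilon M$. By (B.3), $|n|\lessapprox M\varepsilon^{\gamma(x_1)}$ on $[x_1/4,\frac12]$. Taylor's formula gives

$$\sup_{[0,1/2]}|I^2n|\lessapprox M\varepsilon^{\gamma(x_1)}.$$

Since $n'=-\Delta g'$, direct integration yields $IQ(x)=4I^2n(x)-16I^2n(x/2)$. Now apply (C.4), whose derivation did not use balance. □

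**Part (b).** The second run has $X=\rho$ and $h\equiv\rho$, so its raw curve is $L_\infty+S+\rho\mathcal N$. For any pair in (3.6), subtracting the two curves gives $|n|\le4\varepsilon M/(1-\rho)$ on $[0,\rho]$. Equation (B.3) at $x=1$ gives the upper bound. Proposition 1 with $w=0$ and $x=1$ gives the matching lower bound. □
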